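\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Cutting a Row Twice to Find\\ the Pareto Optimal Equitable Allocation\\ for Three Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three players with positive linear valuations divide finitely many homogeneous items. Dall'Aglio, Di Luca and Milone proved that a local search on a planar graph reaches the face of the Pareto boundary that contains the equitable allocation. We give a short proof of their theorem from the definitions, with no separation theorem, linear programming duality or theory of polytopes. Comparing a vertex with its neighbours leads to six inequalities, and these allow us to build the allocation by placing the disputed items in a row and cutting it twice. The same two lemmas give their results on the shape and adjacency of the faces and on the number of split items.
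\end{abstract}

\section{The Problem}

The players $N=\{1,2,3\}$ share the divisible items $M=\{1,\dots,m\}$, and item $j$ is worth $a_{ij}$ to player $i$. An allocation is a nonnegative matrix $\X=(x_{ij})$ whose columns sum to $1$. Its value is the vector $a(\X)$ with coordinates $a_i(\X)=\sum_j a_{ij}x_{ij}$. We assume throughout:
\begin{description}
\item[Mutual absolute continuity (MAC)] All the $a_{ij}$ are positive.
\end{description}
The valuations need not be normalized. We want an allocation with two properties.
\begin{description}
\item[Pareto optimality (PO)] No allocation is at least as good for every player and better for one of them.
\item[Equitability (EQ)] The three coordinates of its value are equal.
\end{description}
An item shared by $s$ players counts as $s-1$ \emph{cuts}. Thus an allocation with at most two cuts splits no item, or one item, or two items between two players each.

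Dall'Aglio, Di Luca and Milone \cite{ddm16} represent the faces of the Pareto boundary as the vertices of a graph, and define a function on these vertices. Their main theorem \cite[Theorem 7]{ddm16}, on which their algorithms rest, says that its local minima are global and are the faces containing the PO-EQ value. (See \cite{ddm17} for the journal version. Our numbering and comparisons refer to \cite{ddm16}.) Their proof draws on earlier theorems about supporting hyperplanes, a classification of the faces into six types and an adjacency theorem, and ends with a projection argument in three cases. One could instead invoke linear programming duality and the optimality test of the simplex method, after matching the graph with the edges of the dual polyhedron.

We prove the theorem as Theorem \ref{main} below without any of these tools. The proof uses only the definitions and Lemmas \ref{row} and \ref{move}, and it constructs the allocation. The classification, the bound of two cuts and the adjacency theorem \cite[Theorems 4--6]{ddm16} are by-products. The bound on cuts is known for any number of players, through basic solutions of a linear program (\cite{w98}, \cite[Theorem 3.1]{sh19}) or the removal of cycles (\cite[Lemma 1]{bmsy16}, \cite[Lemma 2.5]{ss19}). For that bound taken alone the linear programming argument is shorter than ours, and what we add is an explicit rule for where to cut.

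\section{Geometrical Framework}

We recall the two objects used in \cite{ddm16}, for which see also \cite{w85,b05}. The letters $i,k,\ell$ always denote the three players in some order.

\subsection{The Partition Range}

Let $IPS\subset\R^3$ be the set of values of all allocations. A \emph{weight vector} is a vector $\gamma\in\R^3$ with positive coordinates. It gives item $j$ the \emph{price} $p_j=\max_i\gamma_ia_{ij}$. Player $i$ \emph{claims} $j$ if $\gamma_ia_{ij}=p_j$, and $j$ is \emph{disputed} if it has more than one claimant. Put $h(\gamma)=\sum_jp_j$. Every allocation satisfies
\begin{equation}\label{weak}
\gamma\cdot a(\X)=\sum_j\sum_i x_{ij}\gamma_ia_{ij}\le h(\gamma),
\end{equation}
with equality exactly when each item goes only to its claimants. In that case we call $\X$ \emph{compatible} with $\gamma$. Compatible allocations are PO, since the weights are positive, and their values form the face
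\[
F(\gamma)=\{z\in IPS:\gamma\cdot z=h(\gamma)\}.
\]

\subsection{The Radon--Nikodym set}

The set $RNS$ is the standard triangle of $\R^3$, with corner $e_i$ standing for player $i$. Item $j$ is drawn at the point proportional to $(a_{1j},a_{2j},a_{3j})$. A weight vector $\gamma$, taken up to scale, is identified with the interior point proportional to $(1/\gamma_1,1/\gamma_2,1/\gamma_3)$.

The \emph{supporting segment} $S_{ij}$ runs from item $j$ to the corner $e_i$, which is excluded. Its points are proportional to $(a_{1j},a_{2j},a_{3j})+se_i$ with $s\ge0$. Hence
\begin{equation}\label{segment}
\gamma\in S_{ij}\iff\gamma_ka_{kj}=\gamma_\ell a_{\ell j}\ge\gamma_ia_{ij}\iff k\text{ and }\ell\text{ both claim }j.
\end{equation}
The \emph{vertices} are the items and the crossing points of the supporting segments. In other words, they are the points that lie on two segments directed to different corners. They form a finite nonempty set $V$. By \eqref{segment}, $\gamma$ is a vertex when two different pairs of players each have a claim in common, that is,
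\begin{equation}\label{vertex}
\gamma\in V\iff\text{every player claims a disputed item}.
\end{equation}

\section{Pareto faces and two cuts}

Fix $\gamma$. Let the \emph{block} $B_T$ consist of the items whose set of claimants is exactly $T$, and let $b_T$ be their total price. We write $b_1$, $b_{12}=b_{21}$, $b_{123}$ and so on. Let $L_i$ be the value to player $i$ of the items that only she claims, and $U_i$ the value to her of all the items she claims. Thus
\[
\gamma_iL_i=b_i,\qquad \gamma_iU_i=b_i+b_{ik}+b_{i\ell}+b_{123}.
\]
Given $z$ with $\gamma\cdot z=h(\gamma)$, put $d_i=\gamma_iz_i-b_i$. This is the price of the disputed goods that player $i$ needs in order to reach $z_i$. We have
\begin{equation}\label{total}
d_1+d_2+d_3=b_{31}+b_{12}+b_{123}+b_{23},
\end{equation}
and therefore
\begin{equation}\label{six}
z_i\ge L_i\iff d_i\ge0,\qquad\quad z_i\le U_i\iff d_k+d_\ell\ge b_{k\ell}.
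\end{equation}

\begin{lem}\label{row}
Under MAC, let $\gamma\cdot z=h(\gamma)$. Then $z\in F(\gamma)$ if and only if $L_i\le z_i\le U_i$ for all $i$. In that case $z$ is the value of a compatible allocation with at most two cuts.
\end{lem}

\begin{proof}
Every compatible allocation gives player $i$ between $L_i$ and $U_i$. Conversely, assume the six inequalities. The numbers
\[
d_1-b_{31},\qquad d_2-b_{12},\qquad d_3-b_{23}
\]
have sum $b_{123}\ge0$. If we repeat them periodically and start just after a smallest partial sum, all the new partial sums are nonnegative. So, after renaming the players cyclically,
\[
d_1\ge b_{31},\qquad d_1+d_2\ge b_{31}+b_{12}.
\]
Give each undisputed item to its claimant. Represent each disputed item $j$ by an interval of length $p_j$, and place these intervals in a row in the order
\[
B_{31},\quad B_{12},\quad B_{123},\quad B_{23}.
\]
By \eqref{total}, two cuts divide the row into consecutive pieces of lengths $d_1,d_2,d_3\ge0$. Give them to players $1,2,3$. Apart from endpoints,
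\begin{itemize}
\item the first piece misses $B_{23}$, because $d_2+d_3\ge b_{23}$;
\item the second misses $B_{31}$, because $d_1\ge b_{31}$;
\item the third misses $B_{12}$, because $d_1+d_2\ge b_{31}+b_{12}$.
\end{itemize}
So each player $i$ receives only goods that she claims. Their price is $b_i+d_i=\gamma_iz_i$, and hence their value to her is $z_i$.
\end{proof}

The description by inequalities is a special case of a known one for sums of simplices \cite[Proposition 6.3]{p09}. Cutting a row of items is the idea of the two-player Adjusted Winner procedure \cite{bt96}, and the choice of the first player is the usual argument for the cycle lemma \cite{dm47}.

\subsection{A classification of the faces}

The next result is not needed for the main theorem. In $RNS$, the block $B_{123}$ consists of the items located at $\gamma$. The block $B_{k\ell}$ consists of those lying beyond $\gamma$ on the line from $e_i$, which is a \emph{disputing segment} in the language of \cite{ddm16}. Let $q$ be the number of nonempty blocks among $B_{12},B_{23},B_{31}$.

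\begin{theo}\label{faces}
Under MAC, $F(\gamma)$ has the following shape, with the labels of \cite{ddm16}.
\begin{center}
\upshape
\begin{tabular}{c|l|l}
$q$ & no item at $\gamma$ & some item at $\gamma$\\ \hline
0 & point & triangle (f1)\\
1 & segment & trapezoid (f4)\\
2 & parallelogram (f2) & pentagon (f5)\\
3 & hexagon (f3) & hexagon (f6)
\end{tabular}
\end{center}
Each of the six polygons has $q$ pairs of parallel sides, of equal lengths in the first column and unequal lengths in the second. In particular, $F(\gamma)$ is two-dimensional exactly when $\gamma\in V$.
\end{theo}

\begin{proof}
Use the affine coordinates $d_i$, with the vectors $e_k-e_\ell$ of unit length, and let $s$ be the sum in \eqref{total}. By Lemma \ref{row}, $F(\gamma)$ is the triangle $d\ge0$, of side $s$, with the three corners $d_i>s-b_{k\ell}$ removed. These corners do not overlap, since $b_{12}+b_{23}+b_{31}\le s$. The side on $z_i=U_i$ therefore has length $b_{k\ell}$, and the opposite side, on $z_i=L_i$, has length $s-b_{ik}-b_{i\ell}=b_{k\ell}+b_{123}$. Discarding the sides of length zero gives the table.
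\end{proof}

\section{The Pareto Boundary as a graph}

Two distinct vertices are \emph{adjacent} if they lie on a common supporting segment with no vertex between them. This defines the graph of \cite{ddm16}. Following an arc amounts to changing one weight until the next tie occurs, a step familiar from the Hungarian method \cite{k55}.

To see this, fix $\gamma$ and $i$, and let $\gamma(t)$ be $\gamma$ with $\gamma_i$ replaced by $t>0$. Give item $j$ the \emph{threshold}
\[
t_j=\max(\gamma_ka_{kj},\gamma_\ell a_{\ell j})/a_{ij}.
\]
At $\gamma(t)$, player $i$ claims $j$ if and only if $t\ge t_j$, and is its only claimant if and only if $t>t_j$. If $k$ and $\ell$ both claim $j$ at $\gamma$, then \eqref{segment} and \eqref{vertex} show that
\begin{equation}\label{line}
\begin{gathered}
S_{ij}=\{\gamma(t):0<t\le t_j\},\\
\text{and a point }\gamma(t)\in S_{ij}\text{ is a vertex exactly when $t$ is a threshold.}
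\end{gathered}
\end{equation}

\begin{lem}\label{move}
Under MAC, let $\gamma$ be a vertex.
\begin{enumerate}[(i)]
\item If $b_{k\ell}>0$, there is an adjacent vertex $\gamma(t)$ with $t>\gamma_i$ and
\[
h(\gamma(t))=h(\gamma)+(t-\gamma_i)U_i.
\]
\item If $b_{k\ell}+b_{123}>0$ and $L_i>0$, there is an adjacent vertex $\gamma(t)$ with $t<\gamma_i$ and
\[
h(\gamma(t))=h(\gamma)+(t-\gamma_i)L_i.
\]
\end{enumerate}
\end{lem}

\begin{proof}
In (i), choose $j\in B_{k\ell}$. Then $t_j>\gamma_i$, and we let $t\le t_j$ be the nearest threshold above $\gamma_i$. In (ii), choose $j\in B_{k\ell}\cup B_{123}$ and let $t$ be the nearest threshold below $\gamma_i$, which exists because $L_i>0$. In both cases $\gamma(t)$ is adjacent to $\gamma$ by \eqref{line}. As a function of the weight $u$ of player $i$,
\[
h(\gamma(u))=\sum_{c\in M}a_{ic}\max(u,t_c).
\]
Between $\gamma_i$ and $t$ its slope is $\sum_{t_c\le\gamma_i}a_{ic}=U_i$ in case (i), and $\sum_{t_c<\gamma_i}a_{ic}=L_i$ in case (ii).
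\end{proof}

The next theorem, also not needed for the main proof, says that adjacency has the same meaning for vertices and for faces. It parallels the duality between tropical hyperplane arrangements and mixed subdivisions, for which see \cite{j16}.

\begin{theo}\label{adjacent}
Under MAC, two distinct vertices are adjacent if and only if their faces share a line segment.
\end{theo}

\begin{proof}
Let $\gamma(t)$ and $\gamma(t')$ be adjacent on $S_{ij}$, and let $t<u<t'$. No threshold lies strictly between $t$ and $t'$, so every claim made at $\gamma(u)$ is also made at both ends. Hence both faces contain $F(\gamma(u))$, which contains a segment because $j$ is disputed.

Conversely, take two allocations whose values are different points of both faces. Their average $\X$ is compatible with both vertices and splits some item $j$, giving positive shares to $k$ and $\ell$, say. By \eqref{segment}, both vertices lie on $S_{ij}$. Write them as $\gamma(t)$ and $\gamma(t')$ with $t<t'$. A threshold with $t<t_c<t'$ would force both $x_{ic}=0$ and $x_{ic}=1$. So there is none, and the vertices are adjacent by \eqref{line}.
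\end{proof}

\section{Algorithms}

\subsection{Local minima are global}

Fix a nonzero vector $r\in\R^3$ with nonnegative coordinates, and put
\[
g(\gamma)=\frac{h(\gamma)}{\gamma\cdot r}.
\]
This does not depend on the scale of $\gamma$, so it is a function on the interior of $RNS$. For $r=(1,1,1)$ it is the function $\tilde g$ of \cite{ddm16}, the ray through $r$ is the egalitarian ray, and the following is their Theorem 7.

\begin{theo}\label{main}
Under MAC, the following are equivalent for a vertex $\gamma$.
\begin{enumerate}[(a)]
\item The face $F(\gamma)$ meets the ray through $r$.
\item $g(\gamma)\le g(\gamma')$ for every weight vector $\gamma'$.
\item $g(\gamma)\le g(\gamma')$ for every vertex $\gamma'$ adjacent to $\gamma$.
\end{enumerate}
When they hold, $g(\gamma)r$ is the value of a PO allocation with at most two cuts.
\end{theo}

\begin{proof}
The only point of the ray with $\gamma\cdot z=h(\gamma)$ is $z=g(\gamma)r$. For every weight vector $\gamma'$,
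\begin{equation}\label{compare}
g(\gamma)\le g(\gamma')\iff h(\gamma')-\gamma'\cdot z\ge0.
\end{equation}
So (a) implies (b) by \eqref{weak}, and clearly (b) implies (c).

Assume (c). By Lemma \ref{row}, both (a) and the last assertion follow once we verify the six inequalities \eqref{six}. At the neighbours supplied by Lemma \ref{move}, the difference in \eqref{compare} equals $(t-\gamma_i)(U_i-z_i)$ with $t>\gamma_i$, or $(t-\gamma_i)(L_i-z_i)$ with $t<\gamma_i$. Hence
\begin{align}
d_k+d_\ell&\ge b_{k\ell}&&\text{whenever }b_{k\ell}>0,\label{upper}\\
d_i&\ge0&&\text{whenever }b_{k\ell}+b_{123}>0.\label{lower}
\end{align}
(If $L_i=0$, then \eqref{lower} needs no neighbour, since $z_i\ge0$.)

The remaining inequalities follow by addition. Suppose $b_{k\ell}+b_{123}=0$. By \eqref{vertex}, both $b_{ik}$ and $b_{i\ell}$ are positive, so \eqref{total} and \eqref{upper} give
\[
d_i=(d_i+d_k-b_{ik})+(d_i+d_\ell-b_{i\ell})\ge0.
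\]
Thus $d_1,d_2,d_3\ge0$ in all cases, and then $d_k+d_\ell\ge b_{k\ell}$ also holds when $b_{k\ell}=0$.
\end{proof}

\begin{cor}\label{cover}
Under MAC, the value of any PO allocation lies in $F(\gamma)$ for some vertex $\gamma$, and is attained with at most two cuts.
\end{cor}

\begin{proof}
Take that value as $r$, and let $\gamma$ minimize $g$ over $V$. By Theorem \ref{main}, the point $g(\gamma)r$ lies in $F(\gamma)$ and is attained with at most two cuts. We have $g(\gamma)\ge1$ by \eqref{weak}, and $g(\gamma)\le1$ by Pareto optimality.
\end{proof}

So the polygons $F(\gamma)$, $\gamma\in V$, cover the Pareto boundary and are all of its two-dimensional faces. They are distinct, since the plane of a polygon determines $\gamma$ up to scale. In particular, Theorems \ref{faces} and \ref{adjacent} apply to all such faces.

\subsection{The two descent rules}

Take $r=(1,1,1)$. The first algorithm of \cite{ddm16} moves to a neighbour with the smallest value of $g$, as long as this lowers $g$. The second follows an arc on which $g$ has the smallest initial derivative, as long as this derivative is negative.

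\begin{cor}
Under MAC, both algorithms stop after finitely many steps from any starting vertex. At the final vertex $\gamma$, the construction of Lemma \ref{row} with $z=g(\gamma)(1,1,1)$ gives a PO-EQ allocation with at most two cuts.
\end{cor}

\begin{proof}
Along an arc, $g(\gamma(t))$ is a ratio of two affine functions of $t$, so its derivative has constant sign. The initial derivative is therefore negative exactly when $g$ is smaller at the other end. Both algorithms thus lower $g$ strictly on the finite set $V$ until condition (c) of Theorem \ref{main} holds.
\end{proof}

\end{document}
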